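# Coresets and a Near-Linear Algorithm for Fitting Ellipses and Other Ovals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of fitting an ellipse to $n$ points so that the sum of their Euclidean distances to it is minimized. More generally, we fit an affine image of a fixed smooth closed algebraic curve $\Gamma$. We show that this problem has small coresets if and only if the curvature of $\Gamma$ never vanishes. In that case there are $\varepsilon$-coresets of size $O(\varepsilon^{-2}\log n\log\log n)$, and a $(1+\varepsilon)$-approximate fit can be found in near-linear time, even when the dimension is part of the input. For every other $\Gamma$, coresets may need nearly linear size, but polylogarithmic size suffices for polynomially bounded integer points. For hyperbolas, even integer points have no coresets.

The main step is a sharp threshold for the maximum distance. For ellipses, and for every $\Gamma$ of nonvanishing curvature, $L_\infty$ coresets of constant size exist for every distortion above $\sqrt5$. For every distortion below $\sqrt5$, all the input points may be needed.

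## 1 Introduction

In a shape fitting problem $(\mathbb R^d,\mathcal F)$, we are given a set $P\subset\mathbb R^d$ of $n$ points and look for a shape $F\in\mathcal F$ that lies close to them. With $\mathrm{dist}$ denoting Euclidean distance, the quality of the fit in the $L_1$ and $L_\infty$ senses is
$$\mathrm{cost}(P,F)=\sum_{p\in P}\mathrm{dist}(p,F),\qquad \mu(P,F)=\max_{p\in P}\mathrm{dist}(p,F).$$

A *template* is a compact connected semialgebraic set $\Gamma\subset\mathbb R^2$ that is a one-dimensional real-analytic submanifold. Any bounded component of a nonsingular real algebraic curve is a template. An *oval* is a template whose curvature is nowhere zero. For $d\ge2$, let
$$\mathcal F_\Gamma=\{T(\Gamma)\mid T:\mathbb R^2\to\mathbb R^d\text{ affine}\}.$$
The shape $T(\Gamma)$ is *proper* if $T$ is injective. Two examples are worth keeping in mind.

1. If $\Gamma$ is a circle, the proper shapes are the ellipses, and we have the *ellipse fitting problem*.
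2. The curve $x^4+y^4=1$ is a strictly convex template. It is not an oval, since its curvature vanishes at four points.

An *$L_\infty$ coreset of distortion $\lambda$* is a subset $Q\subseteq P$ with $\mu(P,F)\le\lambda\,\mu(Q,F)$ for all $F\in\mathcal F$. An *$L_1$ $\varepsilon$-coreset* is a nonnegatively weighted set $S\subset\mathbb R^d$ whose weighted cost is within a factor $1\pm\varepsilon$ of $\mathrm{cost}(P,F)$ for all $F\in\mathcal F$. By continuity, it is enough to check either condition on proper shapes.

Varadarajan and Xiao [15] obtained small $L_1$ coresets for circles with no assumption on the input, and for unions of flats when the input has bounded integer coordinates. We ask what becomes of the first result when the circle may be stretched, or is replaced by another curve. Which templates have coresets for all inputs, and which need integer points?

**1.1 Previous Work.** Agarwal, Har-Peled and Varadarajan [1] used linearization to construct $L_\infty$ coresets of constant size and distortion $1+\varepsilon$ for circles, spheres and cylinders. Har-Peled [10] gave linear-time approximation schemes for $L_1$ and least squares fitting of essentially the same shapes. Unions of a constant number of lines also have $L_\infty$ coresets of constant size [2]. Pairs of planes do not [9], but unions of flats have polylogarithmic coresets on integer points [5, 14].

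Varadarajan and Xiao [15] showed that small $L_\infty$ coresets imply small total sensitivity in the sense of Langberg and Schulman [12], and hence small $L_1$ coresets. They remarked that any constant distortion suffices for this. In later work they bounded sensitivities by projecting the input onto an optimal shape [16].

**The ellipse fitting problem.** In practice one either minimizes an algebraic substitute for the distance or runs a local iterative method; see [8, 4]. Vigneron's scheme for sums of algebraic functions [17] gives a $(1+\varepsilon)$-approximation in polynomial time, with an exponent that grows with the number of parameters of the shape. We know of no earlier coreset or near-linear approximation scheme for ellipses under Euclidean distance.

**1.2 Our Results and Techniques.** The table gives the worst-case size of an $L_\infty$ coreset of distortion $\lambda$ in fixed dimension.

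| Shapes | Real points | Integer points of magnitude at most $\Delta$ |
|---|---|---|
| Affine images of an oval | $O(1)$ if $\lambda>\sqrt5$; $n$ if $\lambda<\sqrt5$ | $O(1)$ if $\lambda>\sqrt5$ |
| Affine images of any other template | $n$ for every $\lambda$ | $\Omega(\log\Delta)$ and $(\log\Delta)^{O(1)}$ for a large constant $\lambda$ |
| Hyperbolas | $n$ for every $\lambda$ | $n$ for every $\lambda$, with $\Delta=n$ |

The upper bounds yield small $L_1$ coresets and near-linear approximation schemes, for sums of distances and for sums of their squares. The lower bounds in the last two rows also hold for $L_1$ coresets that are subsets of the input. Ellipse fitting therefore has small $L_1$ coresets of every accuracy, although it has no accurate $L_\infty$ coresets. In particular, the guarantee of [1] cannot be extended to ellipses, and the remark of [15] about constant distortion is essential here.

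For the upper bounds, we move the points onto a few nearly straight arcs of shapes. We then ask how far another shape can stray from such an arc at one place, if it stays close to the arc on both sides. The ends of a thin oval are simple square root branch points. Continuing analytically around them reduces the question to one about two parabolas, where the answer is $\sqrt5$. A point of zero curvature gives a branch point of higher order, and the deviation can then be unbounded. However, this requires several scales, and integer points have only logarithmically many.

**Organization of the article.** Section 2 collects three tools. Section 3 treats ovals, and Section 4 treats arbitrary templates on integer points. Section 5 proves the lower bounds. Section 6 derives the $L_1$ coresets and the algorithms.

## 2 Preliminaries: Reduction to Arcs

Unless indicated otherwise, implicit constants and the positive constants denoted by $c$ depend only on $\Gamma$ and $d$. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$.

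We use standard facts about semialgebraic sets [3]. A set defined by a fixed first-order formula with real parameters has $O(1)$ connected components, each again of bounded complexity. A function of one variable defined in this way satisfies a nonzero polynomial equation of degree $O(1)$. If the function is analytic on an interval, then it and all its analytic continuations satisfy one irreducible such equation. A continuation is therefore constant or takes each value over only $O(1)$ points.

We call a holomorphic function *tame* if it is constant or takes each value $O(1)$ times. Vector-valued functions are treated coordinatewise. The first tool is a known type of inequality for such functions; see Roytwarf and Yomdin [13].

LEMMA 2.1. *Let $U\subset\mathbb C$ be a bounded convex domain, $U'\subset U$ a compact set, and $\ell>0$. If $h$ is tame on $U$ and $|h|\le w$ on a segment of length $\ell$ in $U'$, then $|h|\le Kw$ on $U'$. The constant $K$ depends only on the bound in the definition of tameness and on $(U,U',\ell)$ up to similarity.*

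*Proof.* Take $w=1$, and suppose that $\max_{U'}|h_i|\to\infty$ for a sequence of such functions. Passing to a subsequence, the segments converge, and the $O(1)$ points where $h_i\in\{0,1\}$ converge to a finite set $Z$. By Montel's theorem the sequence is normal on the connected set $U\setminus Z$. The bound on the segments prevents any subsequence from tending to infinity, so the sequence is locally bounded there. The maximum principle, applied to a curve in $U\setminus Z$ surrounding $U'$, gives a contradiction. □

The second tool is due to Agarwal, Procopiuc and Varadarajan [2].

LEMMA 2.2. *Let $k\ge1$ and $\eta>0$. Every finite $X\subset\mathbb R$ has a subset $Y$ of size $O_{k,\eta}(1)$, containing $\min X$ and $\max X$, with the following property. If at most $k$ intervals cover $Y$, then each $x\in X$ is within $\eta|I|$ of one of these intervals $I$.*

*Proof.* For $k=1$, take the two extreme points. For $k>1$, divide $[\min X,\max X]$ into $\lceil1+2/\eta\rceil$ equal cells, and take the union of the sets constructed for $k-1$ in the cells. If some interval misses the cell of $x$, induction applies. Otherwise all the intervals meet that cell, and the one containing the extreme point of $X$ farther from the cell is long enough. □

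For $0<\theta\le1$, a *$\theta$-arc* is a subset of a proper shape that, in some orthonormal coordinates $(x,y)\in\mathbb R\times\mathbb R^{d-1}$, is a graph
$$\gamma(x)=(x,g(x)),\qquad x\in J.$$
Here $J$ is a compact interval, and $g$ is real-analytic with $\|g'\|\le\theta$. Given an arc and a shape $F$, we always write
$$f(x)=\mathrm{dist}(\gamma(x),F).$$
The function $f$ is $(1+\theta)$-Lipschitz, and each set $\{f\le w\}$ is a union of $O(1)$ closed intervals.

The third tool adapts the snapping argument used for lines in [2].

LEMMA 2.3. *Suppose that $3\theta(\lambda+1)<1$, and that every finite subset of a $\theta$-arc has an $L_\infty$ coreset of distortion $\lambda$ and size at most $N$. Then every finite $P\subset\mathbb R^d$ has one of distortion $\lambda/(1-3\theta(\lambda+1))$ and size $O_\theta(N)$.*

*If $P$ has integer coordinates of magnitude at most $\Delta$, the hypothesis is needed only for subsets whose abscissas are pairwise at least $1/4$ apart and have diameter $O(\Delta)$.*

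*Proof.* Let $\rho=\inf_F\mu(P,F)+\tau$ with $0<\tau\le1$, and choose a proper $F_0$ with $\mu(P,F_0)\le\rho$. A ball of radius $\rho$ is covered by $O_\theta(1)$ balls of radius $\theta\rho$. Hence each $p\in P$ is within $\theta\rho$ of a point $p'$ on one of $O_\theta(1)$ translates of $F_0$.

Choose $O_\theta(1)$ lines such that every line makes an angle of at most $\arctan\theta$ with one of them. For each chosen line, the points of a translate whose tangent makes such an angle with it form $O(1)$ $\theta$-arcs. So the points $p'$ lie on $O_\theta(1)$ arcs, and we assign each to one arc containing it.

In the integer case $\rho=O(\Delta)$, so the abscissas on each arc have diameter $O(\Delta)$. Keep a maximal subset of them that are pairwise at least $1/4$ apart. A discarded $p'$ is within $1/2$ of a kept $q'$. Since $\|p-q\|\ge1$, this forces $2\theta\rho\ge1/2$, and therefore $\|p-q'\|\le3\theta\rho$. Redefine $p'$ to be $q'$.

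In both cases, take a coreset on each arc, and let $Q$ contain one preimage of each selected point. For every $F$,
$$\mu(P,F)\le\lambda\mu(Q,F)+3\theta(\lambda+1)\rho\le\lambda\mu(Q,F)+3\theta(\lambda+1)(\mu(P,F)+\tau).$$
As $P$ is finite, a single set $Q$ occurs for arbitrarily small $\tau$. This set is the required coreset. □

## 3 $L_\infty$ Coresets for Ovals

Throughout this section, $\Gamma$ is an oval.

THEOREM 3.1. *For every $\lambda>\sqrt5$, every finite instance of $(\mathbb R^d,\mathcal F_\Gamma)$ has an $L_\infty$ coreset of distortion $\lambda$ and size $O_\lambda(1)$.*

The geometric content is in the following lemma.

LEMMA 3.1. *For every $\varepsilon>0$ there are $\theta,\eta>0$ with the following property. Consider a $\theta$-arc over $J$, a proper shape $F$, an interval $I\subseteq J$, and points $x,z\in J$. Suppose that $x$ lies between $z$ and $I$, and is within $\eta|I|$ of $I$. If $f\le w$ on $I\cup\{z\}$, then $f(x)\le(\sqrt5+\varepsilon)w$.*

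We derive the theorem from the lemma before proving the lemma.

*Proof of Theorem 3.1.* Let $X$ be the abscissas of a finite subset of a $\theta$-arc. Choose $Y\subseteq X$ by Lemma 2.2, with $k$ bounding the number of components of a sublevel set of $f$.

Given a proper $F$, put $w=\max_Yf$. The components of $\{f\le w\}$ cover $Y$, so each $x\in X$ is within $\eta|I|$ of a component $I$. If $x\notin I$, apply Lemma 3.1 with $z=\min X$ or $z=\max X$. Thus $Y$ gives a coreset of distortion $\sqrt5+\varepsilon$. This remains true when $\theta$ is decreased, so Lemma 2.3 finishes the proof. □

**3.1 The Two Sheets of a Shape.** Fix coordinates $(x,y)$. The *range* of a shape is the set of its $x$-coordinates.

LEMMA 3.2. *A proper shape with range $[\alpha,\beta]$, where $\alpha<\beta$, is the union of the graphs of two sheets*
$$h_\pm(x)=e(x)\pm\sqrt{q(x)}\,v,\qquad q(x)=(x-\alpha)(\beta-x)\kappa(x),$$
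*where $v$ is a unit vector. The functions $e$ and $\kappa$ extend holomorphically to the complex $c(\beta-\alpha)$-neighborhood of $[\alpha,\beta]$, and $|\kappa|\asymp\kappa(\alpha)>0$ there.*

*Proof.* For a unit vector $\nu$, use coordinates $s=\langle u,\nu\rangle$ and $t=\langle u,\nu^\perp\rangle$ in the plane of $\Gamma$. An oval is strictly convex, so it consists of two graphs $t=t_\pm(s)$ over an interval $[\alpha_\nu,\beta_\nu]$. Put $e_\nu=(t_++t_-)/2$ and $q_\nu=(t_+-t_-)^2/4$. These are analytic in $(\nu,s)$ for $\alpha_\nu<s<\beta_\nu$.

Over an endpoint, a local equation of $\Gamma$ vanishes to order exactly two in $t$, because the curvature is nonzero. By the Weierstrass preparation theorem, the equation is a unit times $(t-e_\nu)^2-q_\nu$, with $e_\nu$ and $q_\nu$ extended analytically in $(\nu,s)$. Smoothness of $\Gamma$ gives $\partial q_\nu/\partial s\ne0$ there.

Consequently $e_\nu$ and $q_\nu/((s-\alpha_\nu)(\beta_\nu-s))$ are analytic near the compact set $\{(\nu,s)\mid\alpha_\nu\le s\le\beta_\nu\}$, and the second is positive on it. Compactness gives the assertion for $\Gamma$, uniformly in $\nu$.

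For a proper shape $T(\Gamma)$, choose $\nu$ so that $x\circ T$ is an increasing affine function of $s$. Then $y\circ T$ is an affine function of $s$ plus $t$ times a nonzero vector, and the assertion carries over. □

**3.2 Vertical Distances.** The constant $\sqrt5$ comes from an elementary inequality.

LEMMA 3.3. *Let $\|v\|=1$ and $\|E\|\le w$. Let $0\le a_1\le a_2$ and $b_1,b_2\ge0$ satisfy $b_1^2-a_1^2=b_2^2-a_2^2$. Put*
$$m_i=\min_\pm\|E+(\pm b_i-a_i)v\|.$$
*If $m_1\le w$, then $m_2\le\sqrt5\,w$.*

*Proof.* Let $\delta=b_1^2-a_1^2$. As $a$ increases from $a_1$, the quantity $\sqrt{a^2+\delta}-a$ moves monotonically toward $0$. So $b_2-a_2$ lies between $0$ and $b_1-a_1$. If the plus sign attains $m_1$, convexity of the norm gives $m_2\le w$.

Otherwise write $E=tv+E^\perp$ with $E^\perp\perp v$, and let $\rho=(w^2-\|E^\perp\|^2)^{1/2}$. Then
$$m_i^2=\|E^\perp\|^2+(b_i-|t-a_i|)^2 .$$
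Since the minus sign is strictly better for $i=1$, we have $a_1<t\le\rho$. Hence $b_1\le t-a_1+\rho\le2\rho$, and $\sqrt{t^2+\delta}\le\sqrt5\rho$.

If $a_2\le t$, both $b_2$ and $t-a_2$ lie in $[0,\sqrt5\rho]$. If $a_2>t$, monotonicity places $b_2-a_2+t$ between $t$ and $\sqrt{t^2+\delta}$. In both cases $m_2^2\le\|E^\perp\|^2+5\rho^2\le5w^2$. □

LEMMA 3.4. *For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $z\le0$, and let $F_0,F$ be proper shapes whose ranges contain $[z,1]$. Let $g$ be a sheet of $F_0$, and let $h_\pm$ be the sheets of $F$. If*
$$\|h_+-g\|\le w\ \text{ on }[\eta,1]\qquad\text{and}\qquad\min_\pm\|h_\pm(z)-g(z)\|\le w,$$
*then $\min_\pm\|h_\pm(0)-g(0)\|\le(\sqrt5+\varepsilon)w$.*

*Proof.* We may assume $w>0$, and then $w=1$ by scaling $y$. Suppose there is a sequence of counterexamples with $\eta\to0$. We suppress its index. Limits are taken along the sequence, and implicit constants may depend on the sequence but not on the index.

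By Lemma 3.2, write
$$g=e_0+av_0,\qquad h_\pm=e\pm bv,\qquad a=\sqrt{q_0},\qquad b=\sqrt q .$$
Put $E=e-e_0$ and $H=h_+-g=E+bv-av_0$. Let $\alpha_0,\alpha\le z$ be the left endpoints of the ranges of $F_0,F$. After passing to a subsequence, each endpoint either tends to $0$, in which case we call it *near*, or stays bounded away from $0$.

Both ranges have length at least $1$. So there is a fixed $r\in(0,1/8)$ such that Lemma 3.2 applies throughout the disc $|x|<4r$, and the only zeros of $q_0$ and $q$ in this disc are simple zeros at their respective near endpoints.

*Step 1: Continuation around the endpoints.* Far enough along the sequence, $\zeta\mapsto H(r\exp\zeta)$ continues holomorphically to the rectangle $|\mathrm{Re}\,\zeta|<1$, $-1<\mathrm{Im}\,\zeta<4\pi+1$. It is tame, because $H$ is algebraic of bounded degree and the exponential is $O(1)$-to-one on the rectangle. Its norm is at most $1$ on $[-1/2,1/2]$. By Lemma 2.1 it is $O(1)$ on the segment from $0$ to $4\pi i$.

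Thus $H$, and its continuation $H^*$ after one turn, are both $O(1)$ on the circle $|x|=r$. A turn changes the sign of $a$ exactly when $\alpha_0$ is near, and the sign of $b$ exactly when $\alpha$ is near. The function $(H+H^*)/2$ is therefore holomorphic in the disc $|x|\le r$, and it is $O(1)$ there by the maximum principle.

*Step 2: The bounded cases.* Suppose that the radicands belonging to near endpoints are $O(1)$ on the circle, and hence in the disc. Cauchy's estimate and the inequality $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$ then give $H(0)=H(\eta)+O(\sqrt\eta)$. So $\|H(0)\|\le1+o(1)$, a contradiction.

This settles the case of no near endpoint. It also settles the case of exactly one, because then $(H-H^*)/2$ equals $bv$ or $-av_0$.

So both endpoints are near, and $z\to0$. Now $E=O(1)$ in the disc, and $bv-av_0=O(1)$ on the circle. Put $M=a(r)$. Lemma 3.2 gives
$$|q_0(x)|\asymp M^2|x-\alpha_0|\qquad(|x|\le r).\tag{3.1}$$
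On the circle, $a=O(M)$ and $b=O(M+1)$. If $M$ is bounded along a subsequence, we are again in the case just excluded. Hence $M\to\infty$.

*Step 3: Reduction to two parabolas.* Using the bilinear inner product,
$$q-q_0=\langle bv-av_0,\;bv+av_0\rangle=O(M)$$
on the circle, and so in the disc. Put $\delta=q(z)-q_0(z)$. Cauchy's estimate gives $q(x)-q_0(x)=\delta+O(M(x-z))$ and $E(x)=E(0)+O(|x|)$ for $z\le x\le r/2$.

At $x=r$ we have $|b-a|\le\|bv-av_0\|=O(1)$, and therefore $\|v-v_0\|=O(1/M)$. Combining these estimates with (3.1), we obtain, for any real points $x\ge z$ tending to $0$,
$$h_\pm(x)-g(x)=E(0)+(\pm b(x)-a(x))v+o(1),\tag{3.2}$$
$$b(x)^2-a(x)^2=\delta+o(1)\cdot a(x).\tag{3.3}$$

Set $a_1=a(z)$ and $b_1=b(z)$. By (3.2) and the hypothesis at $z$,
$$\min_\pm\|E(0)+(\pm b_1-a_1)v\|\le1+o(1).$$
In particular $|b_1-a_1|=O(1)$, so $\delta=O(a_1+1)$.

By (3.1), $a_1+1=o(M)$. We can therefore choose $x_*\ge\eta$ tending to $0$ so slowly that $a(x_*)/(a_1+1)\to\infty$. Then (3.3) gives $b(x_*)-a(x_*)=o(1)$, and (3.2) gives $\|E(0)\|\le1+o(1)$.

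Set $a_2=a(0)$. By (3.1) and Cauchy's estimate, $q_0'(\alpha_0)\asymp M^2$ and $q_0''=O(M^2)$ near $0$. Thus $q_0$ is eventually increasing on $[\alpha_0,0]$, and $a_2\ge a_1$. With $b_2=\sqrt{a_2^2+\delta}$, Lemma 3.3 yields
$$\min_\pm\|E(0)+(\pm b_2-a_2)v\|\le\sqrt5+o(1).$$

Finally, $|b_2-a_2|\le|b_1-a_1|=O(1)$, so (3.3) gives $|b(0)^2-b_2^2|=o(b_2+1)$. This implies $b(0)=b_2+o(1)$: divide by $b_2$ when $b_2\ge1$, and take a square root otherwise. Equation (3.2) at $x=0$ now gives a contradiction. □

**3.3 Euclidean Distances.**

*Proof of Lemma 3.1.* We may assume $w>0$ and $|I|>0$. After a similarity, $x=0$, $z\le0$ and $I\supseteq[\eta,1]$. If $|z|\le w$ or $\eta\le w$, the Lipschitz bound gives $f(0)\le(2+\theta)w\le\sqrt5w$ for small $\theta$. So assume $w<\min(\eta,|z|)$.

For small $\eta$, the range of $F$ is a nondegenerate interval. Let $h_\pm$ be its sheets. Let $S_\pm$ be the set of $s\in[\eta,1]$ in the range of $F$ for which $\|h_\pm(s)-g(s)\|\le(1+\theta)w$. For each $t\in[2\eta,1/2]$, the point of $F$ nearest to $\gamma(t)$ has its abscissa in $S_+\cup S_-$ and within $w$ of $t$.

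The boundary points of $S_\pm$ cut $[2\eta,1/2]$ into at most $k=O(1)$ open intervals. One of them, $(s_1,s_2)$, has $s_1/s_2\le(4\eta)^{1/k}$. For small $\eta$ its length exceeds $2w$. It therefore meets one of $S_\pm$, and so is contained in that set. Relabeling the sheets if necessary, $[s_1,s_2]\subseteq S_+$.

Let $(z+u,y)\in F$ be within $w$ of $\gamma(z)$, so that $|u|\le w$ and $z\le-u$. The translate $F-(u,0)$ has sheets $\tilde h_\pm(s)=h_\pm(s+u)$. They satisfy
$$\min_\pm\|\tilde h_\pm(z)-g(z)\|\le w,\qquad\|\tilde h_+-g\|\le(1+2\theta)w\ \text{ on }[s_1-u,s_2-u].$$
The arc lies on a single sheet of its own shape, since sheets meet only over the endpoints of the range. Move the origin to $-u$ and scale the $x$-axis by $1/s_2$. For small $\eta$, Lemma 3.4 applies with $\varepsilon/2$ and gives
$$\min_\pm\|h_\pm(0)-g(-u)\|\le(\sqrt5+\varepsilon/2)(1+2\theta)w .$$
As $\|g(-u)-g(0)\|\le\theta w$, the lemma follows for small $\theta$. □

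## 4 Arbitrary Templates and Integer Points

THEOREM 4.1. *Let $\Gamma$ be any template, and let $P\subset\mathbb Z^d$ have coordinates of magnitude at most $\Delta$, where $\Delta\ge3$. Then $P$ has an $L_\infty$ coreset for $\mathcal F_\Gamma$ of distortion $O(1)$ and size $(\log\Delta)^{O(1)}$.*

Lemma 3.1 fails for general templates, but a version at a single scale survives. For a $1$-arc, call a subinterval $J$ of its domain *regular* if $g$ extends holomorphically to the complex $|J|$-neighborhood of $J$. Subintervals of regular intervals are regular.

LEMMA 4.1. *Let $J$ be regular and $F$ proper. If $f\le w$ at both endpoints of $J$ and on a subinterval $I$ of length $|J|/2$, then $f=O(w)$ on $J$.*

*Proof.* Scale so that $J=[0,1]$. We may assume that $w$ is positive and smaller than a suitable constant, since otherwise the Lipschitz bound suffices.

Let $\varphi$ be the periodic arclength parametrization of $\Gamma$. It extends holomorphically to a strip. Write $F=T(\Gamma)$ with $T=(\xi,\psi)$, and abbreviate $\xi(\varphi(t))$ and $\psi(\varphi(t))$ to $\xi(t)$ and $\psi(t)$. Put $E(t)=\psi(t)-g(\xi(t))$ where this is defined.

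The functions $\xi$ and $E$ are algebraic of bounded degree in the first coordinate of $\varphi$. That coordinate takes each value $O(1)$ times on a fixed compact rectangle in the strip. So $\xi$ and $E$ are tame on the domains used below.

The set of $t$ with $\xi(t)\in J$ and $\|E(t)\|\le2w$ has $O(1)$ components modulo the period. Its image under $\xi$ meets every closed subinterval of $I$ of length $2w$. Hence some component $B$ has $|\xi(B)|\ge c$. Let $A\supseteq B$ be the component of $\xi^{-1}(J)$ containing $B$. We represent $A$ by a parameter interval whose length $\ell$ is at most the period.

Since $|\xi|\le1$ on $A$, Lemma 2.1 and Cauchy's estimate give $|\xi'|=O(1/\ell)$ in a complex $c\ell$-neighborhood of $A$. It follows that $|B|\ge c\ell$, and that $E$ is holomorphic in a smaller neighborhood of the same kind. A second application gives
$$\|E\|=O(w),\qquad\|E'\|=O(w/\ell)\qquad\text{on }A.$$
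If $\xi(A)=J$, we are done.

Otherwise an extreme value of $\xi$ on $A$ lies in the interior of $J$, so $\xi'(t_0)=0$ for some $t_0\in A$. The vector $b=\psi'(t_0)$ equals $E'(t_0)$ and has norm $O(w/\ell)$. Choose orthonormal coordinates $(u_1,u_2)$ in the plane of $\Gamma$, with origin $\varphi(t_0)$ and with $u_1$ along the tangent. Then
$$\xi=\xi(t_0)+ku_2,\qquad\psi=L(\xi)+bu_1,$$
where $L$ is affine and $|k|\ell\ge|\xi(A)|\ge c$.

On $A$ we have $|u_1|\le\ell$, so $\|g-L\|=O(w)$ on $\xi(A)$. By Lemma 2.1 the same bound holds on all of $J$. In particular $L$ has slope $O(1)$.

For each endpoint $z$ of $J$, choose $u\in\Gamma$ with $\|T(u)-\gamma(z)\|\le w$. At this point,
$$\|b\|\,|u_1|=\|\psi-L(\xi)\|=O(w),\qquad|u_2|=O(1/|k|)=O(\ell).$$
Thus $\|b\|\,\|u\|=O(w)$. As $\Gamma$ is a smooth embedded closed curve, it contains a path of length $O(\|u\|)$ from the origin to $u$. Along this path, $\|\psi-L(\xi)\|=O(w)$.

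The paths for the two endpoints form a connected set, on which $\xi$ takes every value in $[w,1-w]$. So $f=O(w)$ on that interval, and the Lipschitz bound handles the rest of $J$. □

The remaining argument uses a dyadic recursion in the manner of Edwards and Varadarajan [5].

*Proof of Theorem 4.1.* By Lemma 2.3, it suffices to obtain distortion $O(1)$ for a subset of a $1$-arc whose set $X$ of abscissas is $1/4$-separated and has diameter $D=O(\Delta)$.

The algebraic function $g$ continues along every path that avoids a certain set of $O(1)$ complex points. Let $Z$ be the set of their real parts. An interval whose length is at most its distance from $Z$ is regular.

Keep the $O(1)$ points of $X$ within $1/4$ of $Z$. Cut the rest of $[\min X,\max X]$ at the points $\zeta\pm2^i$, for $\zeta\in Z$ and $1/4\le2^i\le2D$. This gives $O(\log\Delta)$ regular intervals. We treat each separately, and so assume that $X$ lies in one of them.

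Define $Y_1(X)=\{\min X,\max X\}$. For $k>1$, translate so that $\min X=0$, let $X_i=X\cap(2^i,2^{i+1}]$, and put
$$Y_k(X)=\{0\}\cup\bigcup_{i:\,X_i\ne\emptyset}Y_{k-1}(X_i).$$
This set contains both extreme points of $X$ and has size $O_k((\log\Delta)^{k-1})$.

We claim that if $Y_k(X)$ is covered by at most $k$ closed intervals on which $f\le w$, then $f\le Kw$ on $X$, where $K\ge1$ is the constant of Lemma 4.1. This is clear for $k=1$. For $k>1$, let $s$ be the right endpoint of a covering interval that contains $0$, and consider a nonempty $X_i$.

- If $s\le2^i$, the other intervals cover $Y_{k-1}(X_i)$, and induction applies.
- If $s\ge\max X_i$, then $f\le w$ on $X_i$.
- Otherwise $f\le w$ on the first half of $[0,\max X_i]$ and at its right endpoint, and Lemma 4.1 applies.

Taking $k$ to bound the number of components of $\{f\le w\}$ proves the theorem. □

## 5 Lower Bounds

All the constructions lie in a plane, and so apply to every $d\ge2$.

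THEOREM 5.1. *For every template $\Gamma$, every $\lambda<\sqrt5$ and every $n$, there is a set of $n$ points no proper subset of which is an $L_\infty$ coreset of distortion $\lambda$ for $\mathcal F_\Gamma$.*

*Proof.* Near a point of nonzero curvature, $\Gamma$ has the form $x=y^2+O(y^3)$ in suitable affine coordinates. As $\tau\to0$, its images under $(x,y)\mapsto(x/\tau^2,y/\tau)$ converge to the parabola $x=y^2$, in the sense that the distance functions converge pointwise. A coreset for $\mathcal F_\Gamma$ is therefore a coreset for all parabolas.

Let $t_i=R^i$ and $p_i=(Mt_i^2,t_i)$. Let $\Pi_i$ be the parabola $(y-t_i)^2=x/M+4t_i^2$. As $M\to\infty$, the distance from $p_l$ to $\Pi_i$ tends to the vertical distance
$$\sqrt{t_l^2+4t_i^2}-|t_l-t_i| .$$
This equals $\sqrt5\,t_i$ for $l=i$, and is at most $(1+2/R)t_i$ for $l\ne i$. For large $R$ and $M$, no point can be omitted. □

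At a point of zero curvature, a similar construction gives an unbounded ratio.

LEMMA 5.1. *Let $\Gamma$ be a template that is not an oval. For every $n$ and every sufficiently large $R$, there are integer points $p_1,\dots,p_n$ of magnitude $R^{O(n)}$ and proper shapes $F_1,\dots,F_n$ such that $D_i=\mathrm{dist}(p_i,F_i)$ is positive and*
$$\sum_{l\ne i}\mathrm{dist}(p_l,F_i)=O(D_i/R).$$

*Proof.* In suitable affine coordinates, $\Gamma$ coincides near the origin with $x=h(y)$, where $h(y)=y^k+O(y^{k+1})$ and $k\ge3$. The order $k$ is finite because a closed analytic curve contains no segment.

Put $t_i=R^{-i}$, $M=1/h(t_n)$ and $p_i=(Mh(t_i),t_i)$. For large $R$, the function $h$ is convex on $[0,2t_1]$ and satisfies $0.9y^k\le h(y)\le1.1y^k$ there. Let $b_i=h(t_i)/t_i$, and let $F_i$ be the image of $\Gamma$ under
$$(x,y)\mapsto(M(x+b_iy),\,y).$$

For $t=t_l$, choose $s\in(0,t)$ with $h(s)+b_is=h(t)$. Then $\mathrm{dist}(p_l,F_i)\le t-s$. By convexity, $b_it\ge h(t)-h(s)\ge(t-s)h(t)/t$. Since $k\ge3$,
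$$\mathrm{dist}(p_l,F_i)\le\min\{t,\;2t_i(t_i/t)^{k-2}\}\le2t_iR^{-|i-l|}.$$

Next suppose that a point of $F_i$ is within $ct_i$ of $p_i$. It is the image of some $(x,s)\in\Gamma$ with $|s-t_i|\le ct_i$ and $|x+b_is-h(t_i)|\le ch(t_i)$. Such a point is close to the origin, so $x=h(s)$. For small $c$, however, $h(s)+b_is\ge\frac32h(t_i)$, a contradiction. Thus $D_i\ge ct_i$.

Finally, scale by $nR/t_n$ and round the points to integers. In the original scale this changes each distance by at most $t_n/(nR)$, which preserves the estimates. □

THEOREM 5.2. *Let $\Gamma$ be a template that is not an oval, and fix $\lambda\ge1$.*

*(a) For every $n$ there are $n$ integer points of magnitude $2^{O_\lambda(n)}$ such that no proper subset is an $L_\infty$ coreset of distortion $\lambda$ or supports an $L_1$ $\frac12$-coreset.*

*(b) For every $n$ there is a set of at most $n$ points for which every $L_1$ $\frac12$-coreset, even one using arbitrary points of $\mathbb R^d$, has size $\Omega(n/\log n)$.*

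*Proof.* (a) Use Lemma 5.1 with a large constant $R$. The $L_\infty$ statement is immediate. In an $L_1$ coreset supported on the input, the query $F_l$ shows that $p_l$ has weight at most $3$. If $p_i$ is omitted, the cost of the coreset at $F_i$ is therefore $O(D_i/R)<D_i/2$, which is too small.

(b) Take $R$ to be a large constant multiple of $n$. Suppose that for each $B\subseteq\{1,\dots,n\}$, the set $\{p_i\mid i\in B\}$ has a coreset of size at most $s\le n$. The cost of this coreset at $F_i$ is at least $D_i/2$ if $i\in B$, and less than $D_i/(2n)$ otherwise. So $B$ is a union of at most $s$ sets of the form
$$\{i\mid w\cdot\mathrm{dist}(p,F_i)\ge D_i/(2n)\},\qquad(p,w)\in\mathbb R^{d+1}.$$
The bound on sign patterns of polynomials [3] allows only $n^{O(1)}$ such sets. Hence $n^{O(s)}\ge2^n$. □

Parabolas are limits of ellipses, so they inherit the coresets of ellipses. The remaining type of conic has none.

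THEOREM 5.3. *Let $\mathcal F$ be the family of hyperbolas in the plane, and let $P=\{(1,0),\dots,(n,0)\}$. Every $L_\infty$ coreset of finite distortion, and every $L_1$ $\varepsilon$-coreset with $\varepsilon<1$, contains $P$.*

*Proof.* Consider $(x-a)y=\tau^2$ as $\tau\to0$. Its distance from $(a,0)$ is $\sqrt2\tau$, and its distance from any other fixed point of the $x$-axis is $O(\tau^2)$. Its distance from a point on neither asymptote stays bounded away from zero.

A generic choice of $a$ shows that all points of positive weight in an $L_1$ coreset lie on the $x$-axis. The choice $a=i$ then shows that either kind of coreset contains $(i,0)$. □

## 6 $L_1$ Coresets and Near-Linear Algorithms

We work in the real RAM with root finding for polynomials of constant degree. Let $\mathrm{OPT}=\inf_F\mathrm{cost}(P,F)$. The infimum can be zero without being attained, as when an ellipse is fitted to points on a parabola. When $\mathrm{OPT}=0$, an approximate fit will mean a shape whose cost is below any prescribed positive number.

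THEOREM 6.1. *Let $P$ be an $n$-point instance of $(\mathbb R^d,\mathcal F_\Gamma)$, and let $0<\varepsilon<1$. Suppose that either (a) $\Gamma$ is an oval, or (b) $\Gamma$ is any template and $P$ has integer coordinates of magnitude $n^{O(1)}$.*

*A randomized algorithm running in time $n(\varepsilon^{-1}\log n)^{O(1)}$ computes, with probability at least $2/3$, a $(1+\varepsilon)$-approximate fit and an $L_1$ $\varepsilon$-coreset supported on $P$. The coreset has size $O(\varepsilon^{-2}\log n\log\log n)$ in case (a) and $\varepsilon^{-2}(\log n)^{O(1)}$ in case (b). The same holds for sums of squared distances.*

*Proof.* For a weighted set, put $d_p(F)=w_p\,\mathrm{dist}(p,F)$. The sensitivity of $p$ is $\sigma(p)=\sup_Fd_p(F)/\sum_qd_q(F)$, where $0/0=0$. We use two known results.

- If every subset of an $n$-point multiset has an $L_\infty$ coreset of size at most $k$ and distortion $\lambda$, then the sensitivities sum to $O(\lambda k\log n)$ [15, Lemma 3.1].
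- Suppose that upper bounds on the sensitivities are given, with sum $\mathfrak S\ge2$, and that the ranges $\{p\mid d_p(F)\ge t\}$ have VC-dimension $O(1)$ for every choice of weights. Then sampling yields, with probability $1-\delta$, an $L_1$ $\varepsilon$-coreset of size $O(\mathfrak S\varepsilon^{-2}\log(\mathfrak S/\delta))$. It is a reweighted subset in which no retained point loses weight [6].

The condition on VC-dimension holds because our ranges are semialgebraic of bounded complexity.

Consider a subset of $P$ with weights at least $1$ and total weight $O(n)$. Rounding the weights to integers changes each by a factor of at most $2$. By the first result and Theorems 3.1 and 4.1, its sensitivities sum to $O(\log n)$ in case (a) and $(\log n)^{O(1)}$ in case (b).

For $N$ weighted points, we estimate the sensitivities in $N^{O(1)}$ time by the discretization of [17, 15]. Consider the conditions
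$$d_p(F)>0,\qquad d_q(F)\le(j/N)\,d_p(F)\qquad(0\le j\le N^2)$$
on the $O(1)$ parameters of $F$. Compute one representative shape for each realizable truth assignment [3].

If $\sum_qd_q(F)/d_p(F)\le N$, this ratio changes by at most $1$ when $F$ is replaced by its representative. Let $s(p)$ be $1/N$ plus twice the largest value of $d_p/\sum_qd_q$ on a representative. Then $\sigma(p)\le s(p)\le2\sigma(p)+1/N$.

Now apply merge-and-reduce [11] on a balanced binary tree, with accuracy $c\varepsilon/\log n$ and failure probability $c/n$ at each node. Include one extra query at which every point has distance $1$. This adds at most $1$ to the sum of the sensitivities and keeps the total weight $O(n)$. Each node handles $(\varepsilon^{-1}\log n)^{O(1)}$ points, which gives the running time. A last reduction, with accuracy $c\varepsilon$ and small constant failure probability, gives the stated sizes.

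It remains to solve the problem on a coreset of $N$ points. Compute $\omega=\inf_F\max_pd_p(F)$ in $N^{O(1)}$ time [3]. If $\omega=0$, find a shape with all $d_p(F)$ as small as required. Otherwise the optimal cost lies in $[\omega,N\omega]$. Compute representatives for the conditions $d_p(F)\le j\varepsilon\omega/N$, where $0\le j\le\lceil2N^2/\varepsilon\rceil$. The best representative is within $\varepsilon\omega$ of optimal. Rescaling $\varepsilon$ finishes the proof for distances.

For squared distances, the distortion $\lambda$ becomes $\lambda^2$ and the argument is otherwise unchanged. □

THEOREM 6.2. *Fix an oval $\Gamma$ and $\varepsilon>0$. Given $n$ points in $\mathbb R^m$, where $m$ is part of the input, a $(1+\varepsilon)$-approximate $L_1$ fit from $\mathcal F_\Gamma$ can be found with constant probability in time $mn(\log mn)^{O(1)}$.*

*Proof.* We use the dimension reduction of Feng, Kacham and Woodruff [7, Theorems 1.1 and 1.3]. Within the stated time, it computes a subspace $V$ of dimension $\varepsilon^{-O(1)}$, points $\bar p\in V$ and numbers $r_p\ge0$. With constant probability,
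$$\sum_{p\in P}\sqrt{\mathrm{dist}(\bar p,F)^2+r_p^2}=(1\pm\varepsilon)\,\mathrm{cost}(P,F)$$
for every set $F$ contained in a three-dimensional linear subspace. This includes every shape in $\mathcal F_\Gamma$.

Projecting a shape onto $V$ gives another shape and does not increase the left side. For $F\subset V$, that side is the cost of the points $(\bar p,r_p)\in V\times\mathbb R$ with respect to $F\times\{0\}$. Apply Theorem 6.1 in this space of constant dimension, restricting the final optimization to shapes in $V\times\{0\}$, and rescale $\varepsilon$. □

## 7 Conclusions

We end with two remarks and two open questions.

- The bound $O(\log n)$ on the total sensitivity for ovals is tight. For the points $1,\dots,n$ on a line and $i\le n/2$, the segment $[2i,n]$ is a shape, and it shows that $\sigma(i)\ge1/(2i)$.
- The coresets do not extend to unions of two ellipses, even on integer points. Two segments can cover all but any one of $n$ collinear points.
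- Lemma 3.4 is proved by compactness, so we have no explicit bound on the coreset size as $\lambda$ decreases to $\sqrt5$. The algorithms do not need one, since they estimate sensitivities directly. What is the rate of growth, and what happens at $\lambda=\sqrt5$?
- Theorems 5.2 and 5.3 rule out coresets, but they do not rule out fast algorithms. Is there a near-linear approximation scheme for hyperbolas, or for arbitrary templates on real points?
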